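# Optimal Divergence Estimation in Message Passing Algorithms from One Denoiser Execution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing algorithms for compressed sensing need the divergence of the denoiser at every iteration. Skuratovs and Davies showed that, in the Large System Limit, this divergence is a root of an observable quadratic, so the denoiser need not be executed again. They left open which root is correct and how accurate the estimate is in finite dimension. We answer both questions. We construct an estimator that requires no root selection and prove a finite-size error bound for general Lipschitz denoisers. A matching lower bound holds for all estimators that execute the denoiser once. In particular, no root selection rule is valid for all denoisers: when the linear step is optimal, two instances with different divergences can produce identically distributed data. A dither of variance $(\log N)^2/N$ removes this ambiguity.

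## I. Introduction

We study the recovery of a signal $x\in\mathbb R^N$ from
$$y=Ax+w,\qquad w\sim\mathcal N(0,v_wI_M),\tag{1}$$
where $A$ is known and $\delta=M/N<1$. Scalable Message Passing (SMP) algorithms, such as Approximate Message Passing (AMP) [2], Orthogonal AMP (OAMP) [3] and Vector AMP (VAMP) [4], alternate a linear step with a denoiser. Each denoiser output must be corrected using its normalized divergence $\alpha_t$. For a Plug-and-Play denoiser the usual tool is the Black-Box Monte Carlo method [5], which executes the denoiser a second time.

Skuratovs and Davies [1] proposed two ways to avoid the second execution. Their algebraic estimator [1, Theorem 1] is a ratio of inner products, and is consistent when its denominator does not vanish. Their main result [1, Theorem 2] states that $\alpha_t$ is a root of an observable quadratic. Both results are asymptotic, and the rule for selecting the root rests on unproved sign conditions. More recently, Wadayama and Takahashi [6] computed $\alpha_t$ from the norm of the denoising residual, using an identity that requires a posterior mean denoiser. For general denoisers we know of no finite-size guarantee and no lower bound for such estimators.

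In this work we show that two scalars govern the problem. The first, $\rho$, is the distance of the linear step from the optimal one. The second, $\xi$, measures the new information about $x$ supplied by the denoiser. With $\varepsilon=\sqrt{\log N/N}$, our estimator satisfies
$$|\tilde\alpha_t-\alpha_t|\le \frac{C\varepsilon}{\rho+|\xi|+\sqrt\varepsilon}+2|\xi|\,\mathbf 1\{\rho|\xi|\le C\varepsilon\}.$$
The second term can be removed when $\xi$ is known to be nonnegative. Up to constants, both terms are unavoidable.

The proofs use Haar conditioning [4], [7] in the sequential form of Lu [8]. Finite-size Gaussian approximations related to our Lemma 3 appear in [9], [10], and we treat that lemma only as a tool. Minimizing a sum of squared moment conditions is the method of Hansen [11]. Sign ambiguities and $N^{-1/4}$ rates are known in parametric models with singular information [12].

### A. Notations

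For $a,b\in\mathbb R^N$ we write $\langle a,b\rangle=a^Tb/N$ and $\|a\|_N^2=\langle a,a\rangle$. The Euclidean norm is $\|\cdot\|$. The matrix $\Lambda=A^TA$ has eigenvalues $\lambda_1,\dots,\lambda_N$, and $\operatorname{tr}\phi=\frac1N\sum_i\phi(\lambda_i)$.

A function on $[0,\max_i\lambda_i]$ is *$L$-regular* if it is a ratio of polynomials in $\sqrt\lambda$ whose degrees and coefficients are bounded by $L$, with denominator at least $1/L$.

Positive constants $C,c,\varepsilon_0$ and those in $O(\cdot)$ depend only on the iteration number $t$ and the constant $K$ below. For vectors in $\mathbb R^N$, $O(\cdot)$ refers to $\|\cdot\|_N$. We set $\varepsilon_N=\sqrt{\log N/N}$.

## II. Background on SMP algorithms

We consider algorithms with the following linear and denoising blocks:
$$r_\tau=\phi_\tau(\Lambda)A^Ty+\sum_{j=1}^{\tau}\psi_{\tau j}(\Lambda)s_j+\theta_\tau n_\tau,\tag{2}$$
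$$s_{\tau+1}=g_\tau(r_\tau)-\tilde\alpha_\tau r_\tau .\tag{3}$$
Here $g_\tau$ is the denoiser and $\tilde\alpha_\tau$ is the correction actually used. The independent dithers $n_\tau\sim\mathcal N(0,I_N)$ are optional, and standard algorithms have $\theta_\tau=0$. The filters are designed so that
$$\operatorname{tr}(\lambda\phi_\tau)=1,\qquad \operatorname{tr}\psi_{\tau j}=0.\tag{4}$$

Let $h_\tau=r_\tau-x$ and $v_{h_\tau}=\|h_\tau\|_N^2$. Our target is the divergence that appears in State Evolution,
$$\alpha_\tau=D_\tau(\|h_\tau\|_N),\qquad D_\tau(\sigma)=\tfrac1N\,\mathbb E_{\zeta\sim\mathcal N(0,I_N)}(\nabla\cdot g_\tau)(x+\sigma\zeta),$$
with $D_\tau(0)=0$.

### A. OAMP-based algorithms

These use $\phi_\tau=F_\tau/\operatorname{tr}(\lambda F_\tau)$, and their only nonzero $\psi$ is $\psi_{\tau\tau}$, a multiple of $1-\lambda\phi_\tau$. Thus (4) holds. The matched filter has $F_\tau=1$, VAMP has $F_\tau=(v_w+v_{q_\tau}\lambda)^{-1}$ for a variance parameter $v_{q_\tau}$, and Conjugate Gradient VAMP has a data-dependent polynomial $F_\tau$.

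### B. AMP-based algorithms

As observed in [7], AMP also has the form (2). Substituting (3) into its recursion gives $\psi_{\tau j}=\tilde\alpha_j\cdots\tilde\alpha_{\tau-1}P_{\tau-j+1}$, where
$$P_0=1,\qquad P_1=1-\lambda,\qquad P_{n+1}=(1+\delta^{-1}-\lambda)P_n-\delta^{-1}P_{n-1}.$$
Moreover, $1-\lambda\phi_\tau$ is a linear combination of $P_1,\dots,P_{\tau+1}$. These are the orthogonal polynomials of the Marchenko–Pastur law. Hence (4) holds to the accuracy with which the first $\tau+1$ spectral moments match that law.

### C. Assumptions and error dynamics

**Assumption 1.** In the singular value decomposition $A=U\Sigma V^T$, the matrices $U,\Sigma$ are deterministic (or conditioned upon) and $V$ is Haar. The variables $V,w,n_0,\dots,n_t$ are independent. Also $\delta\le1-1/K$, $\lambda_i\le K$, $\operatorname{tr}\lambda=1$, and $v_w\in[1/K,K]$ is known.

**Assumption 2.** The signal and the denoisers are deterministic. Each $g_\tau:\mathbb R^N\to\mathbb R^N$ is $K$-Lipschitz, and $\|x\|_N,\|g_\tau(0)\|_N\le K$.

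**Assumption 3.** Each filter and scalar in (2)–(3) is a measurable function of $U^Ty$, of independent randomness, and of the vectors $r_j$, $V^Tr_j$, $V^Tg_j(r_j)$, $V^Tn_j$ available when it is chosen. This covers the usual scalars computed from inner products.

Fix $t$ and $\varepsilon\in[\varepsilon_N,\varepsilon_0]$. Let $S$ be a matrix whose columns are some of $s_1,\dots,s_t$, including all those that enter $r_t$. We use three conditions on a run of the algorithm.

- **(H1)** For $\tau\le t$, the filters are $K$-regular, $|\theta_\tau|\le K$, and (4) holds up to errors $K\varepsilon$.
- **(H2)** For $\tau<t$, $|\tilde\alpha_\tau-\alpha_\tau|\le K\varepsilon$.
- **(H3)** The smallest eigenvalue of $\frac1N(x,S)^T(x,S)$ is at least $1/K$.

Condition (H2) replaces the State Evolution hypothesis of [1], and Corollary 1 shows how the estimator maintains it. Condition (H3) is not assumed in [1]. For OAMP-based algorithms one may take $S=s_t$, and then it only keeps $x$ and $s_t$ away from linear dependence. At $t=0$ the matrix $S$ is empty.

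From now on write $r=r_t$, $g=g_t(r_t)$ and $f=g-\alpha_tr$. Let $x_\perp$ be the component of $x$ orthogonal to the columns of $S$, and define
$$v=\|x_\perp\|_N^2,\qquad \xi=\frac{\langle f,x_\perp\rangle}{v},\qquad p(\lambda)=\frac{v\lambda}{v_w+v\lambda},\qquad \kappa=\operatorname{tr}p,\qquad v^*=\frac v\kappa-v .\tag{5}$$

## III. Optimal estimation of the divergence in SMP algorithms

### A. Intuition

The corrected output $f$ is the sum of a combination of earlier messages, the term $\xi x_\perp$, and a fresh part. Let $d$ be the linear minimum mean squared error (LMMSE) estimate of $x_\perp$. If the linear step is optimal, then $r$ equals $d/\kappa$ plus a combination of earlier messages. Regressing $g$ on observed vectors then reveals only $\alpha_t+\kappa\xi$.

The regression residual contains $\xi(x_\perp-d)$, whose variance changes across the spectrum of $\Lambda$. This reveals $\xi^2$ and leaves two candidates for $\alpha_t$. The sign of $\xi$ can be learned only from the part of $r$ that departs from the optimal step.

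### B. Quartic divergence estimator

Let $\tilde\nu$ minimize $\|y-AS\nu\|$ over $\nu$, and compute
$$z=y-AS\tilde\nu,\qquad \tilde v=\big(\|z\|^2/N-\delta v_w\big)_+,\qquad d=\tilde vA^T(v_wI+\tilde vAA^T)^{-1}z.\tag{6}$$
Let $u$ be the component of $r$ orthogonal to $d$ and to the columns of $S$, and put $\rho=\|u\|_N$. Define
$$E_1(\hat\alpha)=\frac{\langle u,g-\hat\alpha r\rangle}{\rho+\varepsilon},\qquad E_2(\hat\alpha)=\frac{\|A(g-\hat\alpha r)\|^2-\|g-\hat\alpha r\|^2}{N},\qquad \tilde m=\frac{\langle d,g\rangle}{\langle d,r\rangle}.$$

The *quartic estimator* $\tilde\alpha_t$ is any global minimizer of $E_1^2+E_2^2$. Its *one-sided* version $\tilde\alpha_t^+$ is any minimizer over $\hat\alpha\le\tilde m$. We first give a finite-size model of these quantities.

**Theorem 1.** *Under Assumptions 1–3 there is an event of probability at least $1-N^{-2}$ on which (H1)–(H3) imply*
$$\rho^2=v_{h_t}-v^*+O(\varepsilon),\qquad \tilde m=\alpha_t+\kappa\xi+O(\varepsilon),\tag{7}$$
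*and, for all real $\eta$,*
$$E_1(\alpha_t+\eta)=-\rho\eta+O\big(\varepsilon(1+|\eta|)\big),\tag{8}$$
$$E_2(\alpha_t+\eta)=\mu\,\eta(\eta-2\kappa\xi)+O\big(\varepsilon(1+|\eta|)^2+\rho|\eta|(1+|\eta|)\big).\tag{9}$$
*Here $\mu=v\kappa^{-2}\operatorname{tr}((\lambda-1)p)\in[c,C]$, $\kappa\in[c,\delta]$, and $\rho,|\xi|\le C$.*

*Proof.* See Appendix A. ∎

By (7), $v^*$ is the smallest variance attainable by a block using $S$, and $\rho^2$ is the excess over it, both up to $O(\varepsilon)$. The key point in (8) is that the error does not grow as $\rho\to0$. Define
$$R(\rho,\xi)=\frac{\varepsilon}{\rho+|\xi|+\sqrt\varepsilon}.$$

**Theorem 2.** *On the event of Theorem 1, (H1)–(H3) imply*
$$|\tilde\alpha_t-\alpha_t|\le CR(\rho,\xi)+2\kappa|\xi|\,\mathbf 1\{\rho|\xi|\le C\varepsilon\}.\tag{10}$$
*If also $\xi\ge-K\varepsilon$, then $|\tilde\alpha_t^+-\alpha_t|\le CR(\rho,\xi)$.*

*Proof.* By (8)–(9), the objective is $O(\varepsilon^2)$ at $\alpha_t$. In the one-sided case the same holds at the feasible point $\min(\alpha_t,\tilde m)=\alpha_t+O(\varepsilon)$. So $E_1$ and $E_2$ are $O(\varepsilon)$ at either minimizer, which we write as $\alpha_t+\eta$.

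Put $\eta'=2\kappa\xi-\eta$. Then (8) gives $\rho|\eta|\le C\varepsilon(1+|\eta|)$, and (9) in turn gives $|\eta\eta'|\le C\varepsilon(1+|\eta|)^2$. For small $\varepsilon_0$ this excludes $|\eta|\ge\max(1,4\kappa|\xi|)$. Therefore
$$\rho|\eta|\le C\varepsilon,\qquad |\eta\eta'|\le C\varepsilon .$$
The larger of $|\eta|,|\eta'|$ is at least $\kappa|\xi|$. Hence the smaller is at most
$$C\min(\varepsilon/\rho,\ \varepsilon/|\xi|,\ \sqrt\varepsilon)\le 3CR(\rho,\xi).$$

If $|\eta|$ is the smaller, both claims follow. Otherwise $|\eta'|=O(R)$ and $|\eta|\ge\kappa|\xi|$. Then $\rho|\xi|=O(\varepsilon)$ and $|\eta|\le2\kappa|\xi|+O(R)$, which proves (10).

In this second case the one-sided constraint and (7) give $\eta\le\eta'+O(\varepsilon)$, while $\xi\ge-K\varepsilon$ gives $\eta\ge-\eta'-O(\varepsilon)$. Since $\varepsilon=O(R)$, we obtain $|\eta|=O(R)$. ∎

The same model describes the estimators of [1]. Step 6 of Appendix A proves the following two facts.

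- The quadratic of [1] equals $-E_2$ up to the error in (9). When $\rho$ is negligible, its limiting roots are $\alpha_t$ and $\alpha_t+2\kappa\xi$. The correct root is the smaller if $\xi>0$ and the larger if $\xi<0$.
- If $S$ contains all messages, the denominators $\langle r_t-r_\tau,r_t\rangle$ of the algebraic estimator are $O(\rho+\varepsilon)$. So [1, Theorem 1] requires $\rho$ bounded below. In that regime (10) gives error $O(\varepsilon)$.

Small $\rho$ is a central case. For Bayes-optimal VAMP with an i.i.d. prior, the errors $q_\tau$ of the rescaled messages, with $q_0=-x$, satisfy $\langle q_\tau,q_t\rangle-\|q_t\|_N^2\to0$ for $\tau\le t$ [13]. The linear step then attains $v^*$ in the limit, so $\rho\to0$.

### C. Limits of root identification

We now show that Theorem 2 cannot be improved. Fix deterministic $K$-regular filters satisfying (4) exactly, and dither levels $|\theta_\tau|\le K$. Fix also $\sigma\in[1/K,K]$ and a covariance matrix $\Gamma$ with eigenvalues in $[1/K,K]$.

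Independently of everything else, draw the rows of $(x,S)=(x,s_1,\dots,s_t)$ i.i.d. from $\mathcal N(0,\Gamma)$, and draw $\zeta\sim\mathcal N(0,I_N)$. Write $\mathbb E[x\mid S]=S\nu$. In this subsection and Appendix B, $v$ is the conditional variance of an entry of $x$ given $S$, and $p,\kappa,v^*$ are computed from it by (5). Let
$$\rho_\circ^2=\mathbb E\|r_t-x\|_N^2-v^*.$$

The instance $\mathcal I(\alpha,\xi_\circ)$ has constant earlier denoisers $g_{j-1}\equiv s_j$, with zero corrections, and the affine last denoiser
$$g_t(r)=S\nu+\alpha(r-S\nu)+\xi_\circ(x-S\nu)+\sigma\zeta.\tag{11}$$
An *estimator* is any function, possibly randomized, of $A$, $y$, the dithers, and the pairs $(r_\tau,g_\tau(r_\tau))$ for $\tau\le t$.

**Theorem 3.** *Let Assumption 1 hold, and let $|\alpha|,|\xi_\circ|\le K$ and $0<\varepsilon\le1$.*

*(a) In $\mathcal I(\alpha,\xi_\circ)$ the divergence is $\alpha$. With probability $1-O(N^{-2})$, the bounds in Assumption 2 and (H1)–(H3) hold with a larger constant, $\rho=\rho_\circ+O(\varepsilon_N)$ and $\xi=\xi_\circ+O(\varepsilon_N)$.*

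*(b) There is $c>0$ with the following property. Take either $\xi'=\xi_\circ\pm cR(\rho_\circ,\xi_\circ)$ or, provided $\rho_\circ|\xi_\circ|\le c\varepsilon$, $\xi'=-\xi_\circ$. Put $\alpha'=\alpha+\kappa(\xi_\circ-\xi')$. Then every estimator has error at least $\kappa|\xi_\circ-\xi'|/2$, with probability at least $\frac14e^{-N\varepsilon^2}$, in one of $\mathcal I(\alpha,\xi_\circ)$ and $\mathcal I(\alpha',\xi')$.*

*(c) If $\rho_\circ=0$, the data in $\mathcal I(\alpha,\xi_\circ)$ and $\mathcal I(\alpha+2\kappa\xi_\circ,-\xi_\circ)$ have the same distribution for every $N$.*

*Proof.* See Appendix B. ∎

For $\varepsilon=\varepsilon_N$ the probability in (b) is $1/(4N)$, far above the failure probability in Theorem 2. By (a) and averaging, the estimator also fails with probability of this order on a deterministic instance satisfying our assumptions. Thus (10) is minimax optimal locally in $(\rho,|\xi|)$, up to the values of its constants. The first choice in (b) can preserve the sign of $\xi_\circ$, so the one-sided bound is optimal too. Taking $\varepsilon=N^{-1/2}$ gives lower bounds that hold with constant probability.

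| Regime | Optimal error |
|---|---|
| $\rho\asymp1$ | $\varepsilon$ |
| $\lvert\xi\rvert\asymp1$, and either $\rho\gg\varepsilon$ or $\xi$ is known to be positive | $\varepsilon$ |
| $\rho,\lvert\xi\rvert\lesssim\sqrt\varepsilon$ | $\sqrt\varepsilon$ |
| $\lvert\xi\rvert\gtrsim\sqrt\varepsilon$, $\rho\lvert\xi\rvert\ll\varepsilon$, sign unknown | $\lvert\xi\rvert$ |

Part (c) applies already to the first iteration of VAMP with matched variance. It rules out any root selection rule valid for all Lipschitz denoisers.

Both denoisers in (c) can be useful. The mean squared error of (11) at $\rho_\circ=0$ is $\alpha^2v^*+(1-\alpha-\xi_\circ)^2v+\sigma^2$. For $\alpha$ near $\kappa$ and small $\xi_\circ,\sigma$, this is close to $(1-\kappa)v<\min(v,v^*)$.

### D. Implementation details

In practice the estimates are fed back into (3). The next result removes (H2).

**Corollary 1.** *Let Assumptions 1–3 hold, with $\varepsilon=\varepsilon_N$ and $N\ge C$. Outside an event of probability $(t+1)N^{-2}$, suppose that every iteration $\tau\le t$ satisfies (H1), (H3), $\rho+|\xi|\ge1/K$, and one of the following:*

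*(i) the quartic estimator is used, with $\theta_\tau=(\log N)/\sqrt N$;*

*(ii) the one-sided estimator is used, and $\xi\ge0$.*

*Then all the corrections up to iteration $t$ have error at most $C\sqrt{\log N/N}$.*

*Proof.* Apply Theorem 2 inductively, enlarging the constant in (H2) at each step. The hypothesis on $\rho+|\xi|$ gives $R=O(\varepsilon)$, which settles (ii).

In case (i), if $\rho\ge1/(2K)$, the last term of (10) is $O(\varepsilon)$. Otherwise $|\xi|\ge1/(2K)$. Step 3 of Appendix A gives $\rho\ge\theta_\tau-O(\varepsilon)$, and $\theta_\tau/\varepsilon\to\infty$. So the indicator in (10) vanishes for large $N$. ∎

The estimator needs no extra denoiser execution, but it uses more products with $A$ than the estimators of [1]. The main cost is the linear system in (6). Its condition number is bounded, so $O(\log N)$ Conjugate Gradient steps compute $d$ to accuracy $\varepsilon^2$. This changes $u$ by $O(\varepsilon^2)$ and leaves (7)–(9) valid. Minimizing the quartic requires only the roots of a cubic.

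## IV. Conclusions

We determined how accurately the divergence of a black-box denoiser can be estimated from one execution inside an SMP algorithm. The quartic estimator attains the optimal error without a root selection rule. At an optimal linear step, the two roots found in [1] correspond to statistically indistinguishable instances. Knowledge of one sign, or a vanishing dither, separates them.

Our constants depend on the iteration number and on the conditioning in (H3). The analysis does not cover discontinuous denoisers or structured measurement operators, and we have not evaluated the estimator numerically.

## Appendix A

### Preliminary Lemmas

We can write
$$(V^TA^Ty)_i=\lambda_i(V^Tx)_i+\sqrt{v_w\lambda_i}\,\omega_i,$$
where $\omega$ is $U^Tw/\sqrt{v_w}$ completed by $N-M$ independent standard Gaussians. The vectors $\omega,V^Tn_0,\dots,V^Tn_t$ are independent standard Gaussians, independent of $V$.

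Given these vectors, Assumption 3 shows that the run accesses $V$ through $2t+3$ successive products. The *forward* products are $V^Tx$ and $V^Tg_\tau(r_\tau)$. The *backward* products compute $r_\tau$ from $V^Tr_\tau$. Let $\mathcal F$ and $\mathcal B$ be the corresponding index sets.

Gram–Schmidt applied to $x,r_0,g_0(r_0),\dots,r_t,g_t(r_t)$ gives vectors $b_1,\dots,b_{2t+3}$, orthonormal for $\langle\cdot,\cdot\rangle$. The past determines $b_i$ when $i\in\mathcal F$, and $V^Tb_i$ when $i\in\mathcal B$. If a vector already lies in the current span, we choose any new direction with this property.

Each probabilistic estimate below holds with probability at least $1-N^{-3}$, and we work on their intersection. We include the chi-square bounds $\|w\|^2/N=\delta v_w+O(\varepsilon)$ and $\|n_\tau\|_N\le2$. Under (H1)–(H2) all iterates then have norm $O(1)$. For small $\varepsilon_0$, the coefficient bounds and regularity levels used below can therefore be fixed in advance. "Regular" means $O(1)$-regular.

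**Lemma 1.** *On an enlarged probability space there are independent $\zeta_i\sim\mathcal N(0,I_N)$, independent of $\omega$ and the $V^Tn_\tau$, such that*
$$V^Tb_i=\zeta_i+O(\varepsilon)\quad(i\in\mathcal F),\qquad b_i=\zeta_i+O(\varepsilon)\quad(i\in\mathcal B).$$

*Proof.* Conditioned on finitely many adaptively chosen products, a Haar matrix is a Haar isometry between the orthogonal complements of the revealed subspaces [4], [8]. So the $i$-th revealed vector is uniform on the sphere of a subspace of codimension $i-1$ determined by the past.

Let $P$ project onto that subspace. Adding an independent radius and $i-1$ Gaussian coordinates, we can write the vector as $P\zeta_i/\|P\zeta_i\|_N$, with $\zeta_i$ standard Gaussian and independent of the past. Chi-square bounds give $\|P\zeta_i\|_N=1+O(\varepsilon)$ and $\zeta_i-P\zeta_i=O(\varepsilon)$. ∎

Let $Z$ have columns $\zeta_i$ $(i\in\mathcal F)$, $\omega$ and $V^Tn_\tau$ $(\tau\le t)$. Denote the corresponding coordinate vectors by $\mathsf e_i$, $\mathsf e_\omega$ and $\mathsf e_{n_\tau}$. Let $Z'$ have columns $\zeta_i$ $(i\in\mathcal B)$.

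A *symbol* is a vector-valued function $\mathsf a(\lambda)$ with one regular coordinate for each column of $Z$. Define
$$Z[\mathsf a]_i=\sum_kZ_{ik}\mathsf a_k(\lambda_i),\qquad(\mathsf a,\mathsf a')=\operatorname{tr}(\mathsf a^T\mathsf a'),\qquad|\mathsf a|^2=(\mathsf a,\mathsf a).$$

**Lemma 2.** *Simultaneously for all symbols, all $\tau\le t$ and all coefficient vectors $\gamma$ with $\|\gamma\|=O(1)$,*
$$\langle Z[\mathsf a],Z[\mathsf a']\rangle=(\mathsf a,\mathsf a')+O(\varepsilon|\mathsf a|+\varepsilon^2),\tag{12}$$
$$\tfrac1NZ'^Tg_\tau(x+Z'\gamma)=D_\tau(\|\gamma\|)\gamma+O(\varepsilon),\qquad \tfrac1NZ'^T(x+Z'\gamma)=\gamma+O(\varepsilon).\tag{13}$$

*Proof.* For fixed symbols, the products $Z[\mathsf a]_iZ[\mathsf a']_i$ are independent, with sub-exponential norms $O(\|\mathsf a(\lambda_i)\|)$. Bernstein's inequality [14] gives (12) with failure probability $N^{-q}$, for any fixed $q$.

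Regular functions have a $1/N$-net in the supremum norm of size $N^{O(1)}$. Passing to the net changes both sides by $O(1/N)$ on the event $\|Z\|_F^2=O(N)$. A union bound proves (12).

For fixed $\gamma$, Stein's lemma gives $\mathbb E\langle\zeta_i,g_\tau(x+Z'\gamma)\rangle=\gamma_iD_\tau(\|\gamma\|)$. The two quantities $\|\zeta_i\pm g_\tau(x+Z'\gamma)\|_N$ have bounded means and are $O(N^{-1/2})$-Lipschitz in $Z'$. By Gaussian concentration [14], their squares are within $O(\varepsilon)$ of their expectations with probability $1-N^{-q}$. Polarization gives (13) for this $\gamma$.

The inner product and its expectation are $O(1)$-Lipschitz in $\gamma$ on the event $\|Z'\|_F^2=O(N)$, so a net argument applies again. The second formula is the case of the identity denoiser. ∎

We say that $a\in\mathbb R^N$ *has symbol* $\mathsf a$ if $V^Ta=Z[\mathsf a]+O(\varepsilon)$. Then $\chi(\Lambda)a$ has symbol $\chi\mathsf a$ for regular $\chi$. By (12), vectors with symbols satisfy
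$$\langle a,a'\rangle=(\mathsf a,\mathsf a')+O(\varepsilon),\qquad\|a\|_N=|\mathsf a|+O(\varepsilon).\tag{14}$$
Because Lemma 2 is uniform, the symbols may depend on the data.

**Lemma 3.** *Under (H1)–(H2), the vectors $x,s_1,\dots,s_t,f$ have symbols $\mathsf x,\mathsf s_1,\dots,\mathsf s_t,\mathsf f$ that are constant in $\lambda$ and supported on $\mathcal F$. Moreover, $\langle h_t,x\rangle$ and $\langle h_t,f\rangle$ are $O(\varepsilon)$.*

*Proof.* The vector $x$ is a multiple of $b_1$, so Lemma 1 gives its symbol. Assume the claim for $s_1,\dots,s_\tau$. Then $A^Ty$ and $r_\tau$ have symbols
$$\mathsf y=\lambda\mathsf x+\sqrt{v_w\lambda}\,\mathsf e_\omega,\qquad\mathsf r_\tau=\phi_\tau\mathsf y+\sum_j\psi_{\tau j}\mathsf s_j+\theta_\tau\mathsf e_{n_\tau}.$$
For $i\in\mathcal F$, (14) and (H1) give $\langle b_i,h_\tau\rangle=(\mathsf e_i,\mathsf r_\tau-\mathsf x)+O(\varepsilon)=O(\varepsilon)$. Since $h_\tau$ lies in the span of the $b_i$,
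$$h_\tau=Z'\gamma+O(\varepsilon),\qquad \|\gamma\|=\|h_\tau\|_N+O(\varepsilon),$$
where $\gamma_i=\langle b_i,h_\tau\rangle$ for $i\in\mathcal B$.

Put $f_\tau=g_\tau(r_\tau)-\alpha_\tau r_\tau$. By (13) and the Lipschitz property,
$$\langle b_i,f_\tau\rangle=\gamma_i\big(D_\tau(\|\gamma\|)-D_\tau(\|h_\tau\|_N)\big)+O(\varepsilon),\qquad i\in\mathcal B.$$
The function $\sigma D_\tau(\sigma)=\mathbb E\langle\zeta,g_\tau(x+\sigma\zeta)\rangle$ is $K$-Lipschitz, and $|D_\tau|\le K$. Thus $\sigma|D_\tau(\sigma)-D_\tau(\sigma')|\le2K|\sigma-\sigma'|$, and the last display is $O(\varepsilon)$.

It follows that $f_\tau$ has the constant symbol $\sum_{i\in\mathcal F}\langle b_i,f_\tau\rangle\mathsf e_i$. For $\tau<t$, (H2) gives $s_{\tau+1}=f_\tau+O(\varepsilon)$, which closes the induction. The last assertion holds because, up to $O(\varepsilon)$, $h_t$ lies in the span indexed by $\mathcal B$, while $x$ and $f$ lie in the span indexed by $\mathcal F$. ∎

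The next lemma sharpens (14) for short observable vectors. It is what makes (8) uniform in $\rho$.

**Lemma 4.** *Assume (H1)–(H3). Let*
$$a=\chi_0(\Lambda)A^Ty+\sum_j\chi_j(\Lambda)s_j+\theta_tn_t,\qquad \mathsf a=\chi_0\mathsf y+\sum_j\chi_j\mathsf s_j+\theta_t\mathsf e_{n_t},$$
*where the filters are regular and the sums run over the columns of $S$. If $a'$ has symbol $\mathsf a'$, then*
$$\langle a,a'\rangle=(\mathsf a,\mathsf a')+O(\varepsilon\|a\|_N+\varepsilon^2).$$

*Proof.* The $\mathcal F$-part of $\mathsf a$ is $\lambda\chi_0\mathsf x+\sum_j\chi_j\mathsf s_j$. By (H3) and (14),
$$\operatorname{tr}(\lambda^2\chi_0^2)+\sum_j\operatorname{tr}(\chi_j^2)\le2K|\mathsf a|^2.$$
The noise and the dither are represented exactly by columns of $Z$. Hence $V^Ta-Z[\mathsf a]$ is a sum of terms $\operatorname{diag}(\chi(\lambda_i))\,e$, where $e=O(\varepsilon)$ and $\chi$ is $\lambda\chi_0$ or one of the $\chi_j$, $j\ge1$. The inner product of such a term with $Z[\mathsf a']$ is
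$$\langle e,Z[\chi\mathsf a']\rangle=O\big(\varepsilon(|\chi\mathsf a'|+\varepsilon)\big)=O(\varepsilon|\mathsf a|+\varepsilon^2).$$
Also $\langle V^Ta,V^Ta'-Z[\mathsf a']\rangle=O(\varepsilon\|a\|_N)$. Combine these bounds with (12) and $|\mathsf a|=\|a\|_N+O(\varepsilon)$. ∎

### Proof of Theorem 1

**Step 1: the LMMSE symbol.** Let $\mathsf S$ collect the symbols of the columns of $S$. Take the orthogonal decompositions
$$\mathsf x=\mathsf S\nu+\mathsf x_\perp,\qquad\mathsf f=\mathsf S\beta+\xi\mathsf x_\perp+\mathsf k,$$
with $\mathsf k$ orthogonal to $\mathsf x$ and $\mathsf S$, and put $v=\|\mathsf x_\perp\|^2$. By (H3) and (14), all coefficients are bounded, $v\in[c,C]$, and these values of $v,\xi$ differ from those in (5) by $O(\varepsilon)$. The errors in (7)–(9) absorb this difference, so we keep the same letters.

Since $p(0)=0$ and $c\lambda\le p\le1$, we have $c\le\kappa\le\delta$. Since $p'\ge c$ on $[0,K]$,
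$$\operatorname{tr}((\lambda-1)p)=\operatorname{tr}\big((\lambda-1)(p-p(1))\big)\ge c\operatorname{tr}\big((\lambda-1)^2\big)\ge c(1-\delta).$$
Thus $\mu\in[c,C]$. Define
$$\mathsf d=\frac{v(\mathsf y-\lambda\mathsf S\nu)}{v_w+v\lambda}=\frac{v(\lambda\mathsf x_\perp+\sqrt{v_w\lambda}\,\mathsf e_\omega)}{v_w+v\lambda}.$$
At every $\lambda$, direct calculation gives
$$\mathsf S^T\mathsf d=0,\qquad\mathsf d^T\mathsf d=\mathsf d^T\mathsf x_\perp=vp,\qquad \mathsf d^T\mathsf y=\mathsf x_\perp^T\mathsf y=v\lambda.\tag{15}$$
Consequently, at every $\lambda$,
$$\mathsf x_\perp-\mathsf d\ \text{ and }\ \mathsf k\ \text{ are orthogonal to }\mathsf y,\ \mathsf S\text{ and all }\mathsf e_{n_\tau}.\tag{16}$$

**Step 2: the vector $d$.** By (14) and $\operatorname{tr}\lambda=1$,
$$S^T\Lambda S/N=\mathsf S^T\mathsf S+O(\varepsilon),\qquad S^TA^Ty/N=\mathsf S^T\mathsf x+O(\varepsilon).$$
Hence $\tilde\nu=\nu+O(\varepsilon)$. The symbol $\sqrt{v_w\lambda}\,\mathsf e_\omega$ of $A^Tw$ is orthogonal to $\mathsf x_\perp$. Expanding $z=A(x-S\tilde\nu)+w$ therefore gives $\tilde v=v+O(\varepsilon)$. Since $d=\tilde v(v_wI+\tilde v\Lambda)^{-1}(A^Ty-\Lambda S\tilde\nu)$, it has symbol $\mathsf d$.

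**Step 3: proof of (7).** Write $\mathsf r=\mathsf r_t$. By (H1) and (16), for each column $\mathsf s_j$ of $\mathsf S$,
$$(\mathsf r,\mathsf s_j)=\mathsf x^T\mathsf s_j+O(\varepsilon),\qquad(\mathsf r,\mathsf d)=(\mathsf r,\mathsf x_\perp)=v+O(\varepsilon).\tag{17}$$
By (15), $|\mathsf d|^2=\kappa v$, and the normalized Gram matrix of $(S,d)$ has a bounded inverse. The least-squares coefficients of $r$ on $(S,d)$ are therefore $(\nu,1/\kappa)+O(\varepsilon)$. With $\mathsf r^*=\mathsf S\nu+\mathsf d/\kappa$, this gives
$$\rho=|\mathsf r-\mathsf r^*|+O(\varepsilon).\tag{18}$$
Since $\mathsf r^*$ has no dither coordinate, $\rho\ge|\theta_t|-O(\varepsilon)$.

By (17), $\rho^2=|\mathsf r|^2-|\mathsf r^*|^2+O(\varepsilon)$. Lemma 3 gives $|\mathsf r|^2=|\mathsf x|^2+v_{h_t}+O(\varepsilon)$, while $|\mathsf r^*|^2=|\mathsf x|^2-v+v/\kappa$. This proves the first part of (7). The second follows from $(\mathsf d,\mathsf f)=\kappa\xi v$ and (17).

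In particular $v_{h_t}\ge c$. So Lemma 3 also shows that $\alpha_t$ is within $O(\varepsilon)$ of the oracle value $\langle h_t,g\rangle/v_{h_t}$ used in [1].

**Step 4: proof of (8).** The vector $u$ is exactly orthogonal to $S$ and $d$, so
$$\langle u,f\rangle=\langle u,f-S\beta-\xi d\rangle .$$
The vector $u$ has the form required in Lemma 4. The other vector has symbol $\xi(\mathsf x_\perp-\mathsf d)+\mathsf k$. By (16), the main term in Lemma 4 is exactly zero, and hence $\langle u,f\rangle=O(\varepsilon(\rho+\varepsilon))$. Together with $\langle u,r\rangle=\rho^2$ and $\rho^2/(\rho+\varepsilon)=\rho+O(\varepsilon)$, this proves (8).

**Step 5: proof of (9).** By (14) and bilinearity,
$$E_2(\alpha_t+\eta)=\operatorname{tr}\big((\lambda-1)\|\mathsf f-\eta\mathsf r\|^2\big)+O\big(\varepsilon(1+|\eta|)^2\big).$$
By (18), replacing $\mathsf r$ with $\mathsf r^*$ costs $O((\rho+\varepsilon)|\eta|(1+|\eta|))$. By (15),
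$$\|\mathsf f-\eta\mathsf r^*\|^2=\|\mathsf f-\eta\mathsf S\nu\|^2+v\kappa^{-2}p(\lambda)\,\eta(\eta-2\kappa\xi).$$
The first term is constant in $\lambda$, and $\operatorname{tr}(\lambda-1)=0$. This proves (9) and Theorem 1. ∎

**Step 6: the estimators of [1].** The identities (17) hold for every block that satisfies (H1) and uses only columns of $S$. For the output $r'$ of any such block, $(\mathsf r'-\mathsf r,\mathsf r^*)=O(\varepsilon)$. So (18) gives $\langle r'-r,r\rangle=O(\rho+\varepsilon)$. Taking $r'=r_\tau$ proves the claim about the algebraic estimator.

The quadratic of [1], with signal variance $\|x\|_N^2$, is identically
$$-E_2(\hat\alpha)+2\langle A^Ty-r,g-\hat\alpha r\rangle+\big(\|x\|_N^2+\delta v_w-\|y\|^2/N\big).$$
By (14) and (H1), the last bracket and $\langle A^Ty-r,f\rangle$ are $O(\varepsilon)$. Taking $r'=A^Ty$ above, its value at $\alpha_t+\eta$ is $-E_2(\alpha_t+\eta)+O(\varepsilon+(\rho+\varepsilon)|\eta|)$, as claimed.

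## Appendix B

### Proof of Theorem 3

Let $\mathcal D=(A,y,S,n_0,\dots,n_t)$. Its distribution does not depend on $(\alpha,\xi_\circ)$, and it determines all the data except $g=g_t(r_t)$. Given $\mathcal D$, the vector $x-S\nu$ is Gaussian with mean and covariance
$$d^*=v(v_wI+v\Lambda)^{-1}A^T(y-AS\nu),\qquad\Pi=v\big(I-p(\Lambda)\big).$$
Put $r^*=S\nu+d^*/\kappa$.

**(a)** The map (11) has Jacobian $\alpha I$. Gaussian concentration shows that the normalized Gram matrix of $(x,S,\zeta)$ is $\operatorname{diag}(\Gamma,1)+O(\varepsilon_N)$. This gives the required bounds and $\xi=\xi_\circ+O(\varepsilon_N)$.

The rows of $V^T(x,S)$ are i.i.d. $\mathcal N(0,\Gamma)$. Building the forward columns of $Z$ by whitening them, we obtain exact constant symbols for $(x,S)$, with Gram matrix $\Gamma$. Steps 1–3 of Appendix A apply, and (17) now has no error. Hence $\mathbb E\|r-r^*\|_N^2=|\mathsf r-\mathsf r^*|^2=\rho_\circ^2$, and (18) gives $\rho=\rho_\circ+O(\varepsilon_N)$.

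**(b)** Given $\mathcal D$,
$$g\sim\mathcal N\Big(S\nu+\frac{\alpha+\kappa\xi_\circ}{\kappa}\,d^*+\alpha(r-r^*),\ \ \xi_\circ^2\Pi+\sigma^2I\Big).\tag{19}$$
Since $\alpha'+\kappa\xi'=\alpha+\kappa\xi_\circ$, the two conditional means differ by $(\alpha'-\alpha)(r-r^*)$. The two covariances commute, have eigenvalues in $[c,C]$, and differ by $(\xi'^2-\xi_\circ^2)\Pi$. The formula for the Kullback–Leibler divergence between Gaussians, averaged over $\mathcal D$, gives
$$\mathrm{KL}\le CN\big[\rho_\circ^2(\xi'-\xi_\circ)^2+(\xi'^2-\xi_\circ^2)^2\big].$$

Write $R=R(\rho_\circ,\xi_\circ)$, and let the constant $c$ in (b) be at most $1$. Each of $\rho_\circ R$, $|\xi_\circ|R$ and $R^2$ is at most $\varepsilon$. So the bracket is at most $10c^2\varepsilon^2$ for the first choice of $\xi'$, and at most $4c^2\varepsilon^2$ for the second. For small $c$ we obtain $\mathrm{KL}\le N\varepsilon^2$.

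The Bretagnolle–Huber inequality [15] states that $P(G)+P'(G^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $G$. Apply it to the two data distributions, with $G=\{|\tilde\alpha-\alpha|\ge|\alpha'-\alpha|/2\}$. On $G^c$ we have $|\tilde\alpha-\alpha'|\ge|\alpha'-\alpha|/2$, which proves (b).

**(c)** If $\rho_\circ=0$, then $r=r^*$ almost surely. The distribution (19) then depends only on $\alpha+\kappa\xi_\circ$ and $\xi_\circ^2$, and these agree in the two instances. ∎

## References

[1] N. Skuratovs and M. Davies, "Divergence estimation in message passing algorithms," arXiv:2105.07086, 2021. Theorem numbers refer to this preprint.

[2] D. Donoho, A. Maleki and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci.*, 2009.

[3] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, 2017.

[4] S. Rangan, P. Schniter and A. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019.

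[5] S. Ramani, T. Blu and M. Unser, "Monte-Carlo SURE: A black-box optimization of regularization parameters for general denoising algorithms," *IEEE Trans. Image Process.*, 2008.

[6] T. Wadayama and T. Takahashi, "Score-based VAMP with Fisher-information-based Onsager correction," arXiv:2601.07095, 2026.

[7] K. Takeuchi, "A unified framework of state evolution for message-passing algorithms," *Proc. IEEE ISIT*, 2019.

[8] Y. M. Lu, "Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles," arXiv:2101.07464, 2021.

[9] G. Reeves, "Dimension-free bounds for generalized first-order methods via Gaussian coupling," arXiv:2508.10782, 2025.

[10] B. Çakmak, H. Yan, A. Fengler, G. Caire and L. Liu, "An orthogonal approximate message passing framework for multiuser communications," arXiv:2606.26777, 2026.

[11] L. P. Hansen, "Large sample properties of generalized method of moments estimators," *Econometrica*, 1982.

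[12] A. Rotnitzky, D. R. Cox, M. Bottai and J. Robins, "Likelihood-based inference with singular information matrix," *Bernoulli*, 2000.

[13] K. Takeuchi, "On the convergence of orthogonal/vector AMP: Long-memory message-passing strategy," arXiv:2111.05522, 2021.

[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009, Chapter 2.
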